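# Prior Probabilities of Causal Paths in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the usual priors over Bayesian network structures assume about causal paths. Tian and He (2009) showed how to average exactly under a modular prior, such as the uniform prior with indegree at most $k$, in place of the order prior that earlier algorithms required. Under the order prior, the probability that one given variable is an ancestor of another tends to $0$ as the number $n$ of variables grows. We prove that under the uniform prior it tends to $(k-1)/(2k)$. More generally, we give an explicit formula for this probability under every symmetric modular prior, with an error bound that does not depend on the prior. We also determine the joint distribution of the ancestor relations among any fixed number of variables. It is asymptotically that of independent random intervals with exponential lengths, ordered from left to right. Finally, for $k\ge2$ the longest path has length $\Theta(n^{2/3})$ under the uniform prior, against $O(\log n)$ under the order prior.

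## 1 Introduction

Bayesian structure discovery reports the posterior probability of a feature by averaging over directed acyclic graphs (DAGs). Methods that sum over node orders weight each DAG by its number of topological orders [Friedman and Koller, 2003, Koivisto and Sood, 2004]. Tian and He (2009) removed this weight. Their algorithm accepts any modular prior, and their experiments use the uniform prior with an indegree bound.

In causal discovery, a central feature is whether one variable is an ancestor of another. Its posterior can be computed in exponential time [Parviainen and Koivisto, 2011, Chen *et al.*, 2015, Pensar *et al.*, 2020]. To read that posterior as evidence, we must know what the prior believed already. For a single edge this is easy, since with bounded indegree every symmetric prior gives it probability $O(1/n)$. What does a modular prior believe about paths?

Earlier work answers this question for DAGs generated along a fixed order. When each node picks $k$ earlier parents, the last node has about $n^{1-1/k}$ ancestors [Janson, 2023] and the depth is logarithmic [Tsukiji and Xhafa, 1996]; see also [Burghart, 2026]. A modular prior has no such order, because it is a product distribution conditioned on acyclicity. For the uniform prior without an indegree bound, McKay (1989) determined the depth and Scutari (2013) studied edge probabilities. For sparse DAGs, there are asymptotic counts in several models [Elvey Price *et al.*, 2021, Ghosh Dastidar and Wallner, 2024, Dovgal *et al.*, 2024] and exact samplers [Talvitie *et al.*, 2019]. We know of no earlier limit law for the ancestor relation under a sparse modular prior in which a constant fraction of pairs is joined by paths.

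In this paper we find that law for all symmetric modular priors at once. For example, under the uniform prior with indegree at most $4$, the probability that one of two given variables causes the other tends to $3/4$. Under the corresponding order prior it tends to $0$. Our starting point is the decomposition of a DAG around one node in [Tian and He, 2009, Proposition 3 and footnote 1]. It shows that the time at which a node becomes available in a topological sort is a mixture over its number of nondescendants. We determine the distribution of that time and invert the mixture.

Section 2 defines the priors and the limiting model. Section 3 treats a single path, and Section 4 treats all paths jointly. Section 5 evaluates the results for common priors and compares them with the order prior. Section 6 concludes.

## 2 Symmetric Modular Priors

Let $G$ be a DAG on $V=\{1,\dots,n\}$ with parent sets $Pa_v$. We consider the priors
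$$P(G)\propto\prod_{v\in V}w_{|Pa_v|},\qquad w_0,w_1>0,\quad w_j\ge0. \tag{1}$$
The weights may depend on $n$ in any way. We assume no indegree bound until Section 5.

Write $v\leadsto u$ if $v$ is a proper ancestor of $u$. Let $U_v$ be the set of nondescendants of $v$, excluding $v$, and let $M_v=|U_v|$. By symmetry,
$$P(v\leadsto u)=1-\frac{E M_v}{n-1}=\frac1{n-1}\sum_{m=1}^{n-1}P(M_v<m). \tag{2}$$

For $0\le m<n$ define
$$A(m)\equiv\sum_j w_j\binom mj,\qquad d_0\equiv A(0),\qquad d_m\equiv A(m)-A(m-1). \tag{3}$$
Thus $A(|S|)$ is the function $A_i(S)$ of Tian and He in the absence of data. For $m\ge1$ we have $d_m=\sum_jw_j\binom{m-1}{j-1}$, so $d_1,d_2,\dots$ is positive, nondecreasing and convex.

Let $s$ minimize $A(m)/(m+1)$ over $0\le m<n$, and let $c$ be the minimum. Define
$$\bar d_0\equiv c,\qquad \bar d_i\equiv\max(c,d_i)\ \ (i\ge1),\qquad \mu_i\equiv d_i/\bar d_i,\qquad T(m)\equiv\sum_{i\le m}\mu_i. \tag{4}$$
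Comparing $A(s)$ with $A(s\pm1)$ shows that $d_i\le c$ for $1\le i\le s$ and $d_i\ge c$ for $i>s$. Hence $\bar d$ is nondecreasing, equals $c$ up to $s$, and equals $d$ afterwards. Also $\mu_i\le1$ for $i\ge1$, and
$$T(m)=A(m)/c\ge m+1\quad(m\le s),\qquad T(m)=m+1\quad(m\ge s). \tag{5}$$

The limiting model gives each node an independent copy of the random interval
$$[\log\bar d_x,\ \log\bar d_x+Z], \tag{6}$$
where $P(x=i)=\mu_i/n$ and $Z$ is an independent exponential variable with mean $1$. By (5), a uniform $x$ would give the same distribution of intervals.

Let $y$ be the largest $m<n$ with $\log\bar d_m\le\log\bar d_x+Z$. Then $y\ge\max(x,s)$, and the interval of $u$ lies wholly to the left of that of $v$ exactly when $y_u<x_v$. For $0\le a\le b<n$,
$$P(x\le a,\ y\ge b)=\sum_{i\le a}\frac{\mu_i}{n}\frac{\bar d_i}{\bar d_b}=\frac{A(a)}{n\bar d_b}. \tag{7}$$
Define $N(m)\equiv P(y<m)$ for every integer $m$, and write $z_+=\max(z,0)$. Taking $a=b=m$ in (7) gives
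$$N(m)=\frac1n\Big(T(m)-\frac{A(m)}{\bar d_m}\Big)=\frac1n\Big(m+1-\frac{A(m)}{d_m}\Big)_+\qquad(0\le m<n). \tag{8}$$

Throughout, $n$ is large and
$$\varepsilon=(\log n/n)^{1/4},\qquad h=\lceil\varepsilon n\rceil,\qquad\tau=\sqrt{2n\log n}.$$
Outside Section 5, all error terms are uniform in the weights.

We use two standard inequalities. By Hoeffding's inequality, a binomial variable with at most $n$ trials deviates from its mean by more than $\tau$ in a given direction with probability at most $n^{-4}$. The FKG inequality [Fortuin *et al.*, 1971] says that an increasing and a decreasing function have nonpositive covariance under any log-supermodular distribution on a finite distributive lattice. This includes product distributions.

## 3 The Probability of a Single Path

Remove the nodes of $G$ one at a time, each after all its parents [Kahn, 1962]. Let $\pi_i$ be the node removed at step $i$. The *release time* $r_v$ is the step at which the last parent of $v$ is removed, with $r_v=0$ for a root. A node *waits* from its release until its removal. A *rule* selects the next node using only the labels and release times of the waiting nodes.

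Put $S_m=|\{v:r_v\le m\}|$. A vector $r\in\{0,\dots,n-1\}^V$ is a *parking function* if $S_m\ge m+1$ for all $m<n$. There are $(n+1)^{n-1}$ of them [Konheim and Weiss, 1966]. Encodings like the next one are familiar for connected graphs [Spencer, 1997] and acyclic automata [Priez, 2015].

**Proposition 1** *Under every rule, $r$ is a parking function with probability proportional to $\prod_vd_{r_v}$. Given $r$, the order $\pi$ is determined and the parent sets are independent.*

*Proof:* After step $m$ exactly $S_m-m$ nodes wait, so $r$ is a parking function. Conversely, a parking function lets us run the rule without seeing $G$, which determines $\pi$. By induction on the steps, $G$ produces $r$ if and only if $Pa_v=\emptyset$ when $r_v=0$, and
$$\pi_{r_v}\in Pa_v\subseteq\{\pi_1,\dots,\pi_{r_v}\} \tag{9}$$
otherwise. All these graphs are acyclic, and the choices for $Pa_v$ have total weight $d_{r_v}$. □

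Unless stated otherwise we use the *queue rule*, which selects the earliest release time and breaks ties by label. It produces the unique topological order that is sorted by position of the last parent and then by label. Consequently, if $U$ is closed under taking parents, the queue order of $G$ restricts to the queue order of $G[U]$.

Define the nonincreasing sequence $g_m\equiv E[\mathbf 1(M_v\ge m)/A(M_v)]$.

**Proposition 2** *Given $U_v=U$, the graph $G[U]$ follows the prior (1) on $U$ and is independent of $r_v$. Moreover $r_v\le M_v$, and*
$$P(r_v=i)=d_ig_i,\qquad P(r_v\le a,\ M_v\ge b)=A(a)g_b\quad(a\le b). \tag{10}$$

*Proof:* The event $U_v=U$ imposes three conditions on disjoint collections of parent sets. The nodes of $U$ have their parents in $U$ and form a DAG. The set $Pa_v$ lies in $U$. The remaining nodes form no cycle and are all reachable from $v$. Given the event, these three parts are therefore independent.

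Every node that precedes $v$ lies in $U$. So $r_v$ is the largest rank of a parent of $v$ in the queue order of $G[U]$. Whatever $G[U]$ is, this equals $i\le|U|$ with probability $d_i/A(|U|)$. Averaging over $U$ gives (10). □

Next we locate the release times.

**Proposition 3** *With probability at least $1-2n^{-2}$, we have $|S_m-T(m)|\le\tau$ for all $m$.*

*Proof:* Let $Q$ be the distribution under which the $r_v$ are independent copies of $x$. By (5), $x$ is stochastically no larger than a uniform variable. Lowering an entry preserves a parking function, so
$$Q(\text{parking})\ge(n+1)^{n-1}/n^n\ge1/n.$$

The sequences $(S_m)$ of parking functions form a distributive lattice under pointwise minimum and maximum. On this lattice $Q$ is proportional to
$$\prod_m\frac{\mu_m^{S_m-S_{m-1}}}{(S_m-S_{m-1})!},\qquad S_{-1}=0,$$
which is log-supermodular because $\log j!$ is convex. By Proposition 1, we obtain $P$ by reweighting with
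$$\prod_v\bar d_{r_v}=\bar d_{n-1}^{\,n}\prod_{m\le n-2}(\bar d_m/\bar d_{m+1})^{S_m},$$
a decreasing function of $(S_m)$. The event $B$ that $S_m>T(m)+\tau$ for some $m$ is increasing. The FKG and Hoeffding inequalities give
$$P(B)\le Q(B\mid\text{parking})\le n\cdot n\cdot n^{-4}.$$

For the lower bound, $S_m\ge T(m)$ always holds when $m\ge s$. For $m<s$, condition on the set $W=\{v:r_v\le s\}$ and on the release times outside it. Inside $W$ we then have independent variables with distribution function $T(\cdot)/(s+1)$, conditioned on an event that is decreasing in $r$. By FKG, this conditioning cannot raise the probability that $S_m<T(m)-\tau$. Without it, $S_m$ is binomial with mean at least $T(m)$, because $|W|\ge s+1$. Hoeffding's inequality and a union bound finish the proof. □

We can now invert the mixture (10).

**Proposition 4** *Each of the following bounds holds whenever its indices lie in $\{0,\dots,n-1\}$:*
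$$\frac{1-O(\varepsilon)}{n\bar d_{m+2h}}\le g_m\le\frac{1+O(\varepsilon)}{n\bar d_{m-h}}. \tag{11}$$

*Proof:* The release times are exchangeable by Proposition 1. So for any interval $I$ of indices, Propositions 2 and 3 give
$$\sum_{i\in I}\mu_i\bar d_ig_i=P(r_v\in I)=\mu(I)/n+O(\varepsilon^2), \tag{12}$$
where $\mu(I)=\sum_{i\in I}\mu_i$. If $\mu(I)\ge h$, the $\mu$-weighted average of $n\bar d_ig_i$ over $I$ is therefore $1+O(\varepsilon)$.

For the upper bound, take $I=(m-h,m]$ if $m-h\ge s$, and $I=[0,m]$ otherwise. In both cases $\mu(I)\ge h$, and $\bar d_ig_i\ge\bar d_{m-h}g_m$ on $I$.

For the lower bound, take $I=(m,m+2h]$, on which $\bar d_ig_i\le\bar d_{m+2h}g_m$. This suffices if $\mu(I)\ge h$.

Suppose instead that $\mu(I)<h$. Then $m<s$ and $T(m)>T(m+2h)-h\ge m+1+h$. Since $\mu_i\le1$ for $i\ge1$, it follows that $T(j)>j+1+h$ for every $j\le m$. Consider a rule that selects $v$ only when no other node waits. It removes exactly $U_v$ before $v$, so under this rule $S_{M_v}=M_v+1$. Proposition 3 applies to every rule and $h>\tau$, so $P(M_v<m)\le2n^{-2}$. Now (10), (12) and $T(m)>h$ give
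$$A(m)g_m\ge P(r_v\le m)-2n^{-2}=(1-O(\varepsilon))\,T(m)/n.$$
The bound follows from $T(m)=A(m)/c$ and $c\le\bar d_{m+2h}$. □

Combining (7) with (10)–(12), we obtain
$$P(M_v\ge m)\le A(m-h)g_m+P(r_v>m-h)\le P(y\ge m-h)+O(\varepsilon),$$
$$P(M_v\ge m)=A(m)g_m+P(r_v>m)\ge P(y\ge m+2h)-O(\varepsilon).$$
When an index is out of range, the comparison between the outer terms is trivial. Summing over $m$ and using (2) and (8) proves our first main result.

**Theorem 1** *Under every prior (1),*
$$N(m-h)-O(\varepsilon)\le P(M_v<m)\le N(m+2h)+O(\varepsilon),$$
*and*
$$P(u\leadsto v)=\frac1{n^2}\sum_{m=0}^{n-1}\Big(m+1-\frac{A(m)}{d_m}\Big)_++O\Big(\Big(\frac{\log n}{n}\Big)^{1/4}\Big).$$
*The implied constants are absolute.*

## 4 The Joint Distribution of All Paths

We first show that the pairs $(r_v,M_v)$ determine almost all ancestor relations. Then we show that they behave like independent copies of $(x,y)$.

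### 4.1 Nondescendants form a prefix

**Proposition 5** *For every node $u$, the symmetric difference of $U_u$ and $\{z:r_z\le M_u\}$ has expected size $o(n)$.*

The idea is that a late node has a long chain of recent ancestors. Once $u$ has many descendants, some member of that chain is very likely to have one of them as a parent. The Appendix contains the proof.

In particular, for uniformly random distinct nodes $u,v$, the events $u\leadsto v$ and $M_u<r_v$ differ with probability $o(1)$.

### 4.2 Asymptotic independence

Take any sequence of priors with $n\to\infty$. By compactness, it has a subsequence along which $s/n$ converges to some $\sigma$ and $(x/n,y/n)$ converges in distribution to some $(X,Y)$. We work along this subsequence. Since $\mu_i\le1$ for $i\ge1$, the variable $X$ has no atom in $(0,1]$.

**Proposition 6** *The empirical distribution of the points $(r_v/n,M_v/n)$ converges weakly, in probability, to the distribution of $(X,Y)$.*

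*Proof:* Fix $0<\alpha<\beta'<\beta<1$, where $\beta$ and $\beta'$ are not atoms of $Y$. Let $a,b',b$ be the integer parts of $\alpha n,\beta'n,\beta n$, and put $E_v=\{r_v\le a,\ M_v\ge b\}$. By (7), (10) and (11),
$$P(E_v)\to p\equiv P(X\le\alpha,\ Y\ge\beta).$$

Choose distinct $u,v$ at random. On $E_u\cap E_v$, both $\{z:r_z\le M_u\}$ and $\{z:r_z\le M_v\}$ contain all nodes released by step $b$. There are more than $b$ such nodes, and $u$ is one of them. By Proposition 5, outside an event of probability $o(1)$ we then have $u\in U_v$ and $|U_u\cap U_v|\ge b'$. In that case, within $G[U_v]$, the node $u$ has release time at most $a$ and at least $b'$ nondescendants.

Condition on $v$, $r_v$ and $U_v$, with $m=|U_v|\ge b$. By Proposition 2, $G[U_v]$ follows the prior on $m$ nodes with the same weights. Passing from $n$ to $m$ nodes cannot decrease $c$ or $\bar d$, and cannot increase $h$. Applying (10) and (11) to this smaller prior, the expected number of nodes with the two properties above is at most
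$$(1+o(1))\,A(a)/\bar d_{b'-h}=(1+o(1))\,nP(x\le a,\ y\ge b'-h).$$
Hence $\limsup P(E_u\cap E_v)\le p\,P(X\le\alpha,Y\ge\beta')$. Letting $\beta'\uparrow\beta$ gives the bound $p^2$. By Chebyshev's inequality, the fraction of nodes satisfying $E_v$ tends to $p$ in probability.

All the points lie in the compact triangle $0\le X\le Y\le1$. The quadrants just considered determine a measure on this triangle away from the diagonal. The first marginal, which converges by Proposition 3, determines the rest. □

It follows that the points of $q$ random distinct nodes converge jointly to $q$ independent copies of $(X,Y)$. By (5), $P(X=0)\le\sigma$, while $Y\ge\sigma$. Thus the $Y$ of one copy equals the $X$ of another with probability zero. The relations $M_u<r_v$ and $y_u<x_v$ therefore have the same limiting distribution.

By Proposition 5, the ancestor relation has this limit too. By symmetry, random nodes may be replaced by fixed ones. Since every sequence of priors has such a subsequence, the convergence is uniform in the weights, and we have our second main result.

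**Theorem 2** *Fix $q$. Give each of $q$ specified nodes an independent interval (6), and let $u$ precede $v$ when the interval of $u$ lies wholly to the left of that of $v$. The total variation distance between this random order and the ancestor relation on those nodes tends to $0$ as $n\to\infty$, uniformly over all priors (1).*

In the language of [Janson, 2011], every limit of the transitive closure is an interval order limit.

## 5 Comparison of Priors

### 5.1 Common modular priors

Table 1 follows by substitution in (8) and Theorem 1. In its first four rows, $A(m)$ equals $\sum_{j\le k}\binom mj$, $2^m$, $(1+\gamma/n)^m$ and $n/(n-m)$, respectively. In the last row, $(p_0,\dots,p_k)$ is a fixed probability vector with $p_0,p_1>0$, and $\varphi(t)=\sum_jp_jt^j$.

Table 1: Limiting prior probability of a causal path.

| Weights $w_j$ | $\lim N(\lfloor tn\rfloor)$, $0<t<1$ | $\lim P(u\leadsto v)$ |
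|---|---|---|
| $1$ for $j\le k$ | $(1-1/k)\,t$ | $(k-1)/(2k)$ |
| $1$ for all $j$ | $t$ | $1/2$ |
| $(\gamma/n)^j$ | $(t-1/\gamma)_+$ | $\frac12(1-1/\gamma)_+^2$ |
| $1/\binom{n-1}{j}$ | $(2t-1)_+$ | $1/4$ |
| $p_j/\binom{n-1}{j}$ for $j\le k$ | $(t-\varphi(t)/\varphi'(t))_+$ | $\int_0^1(t-\varphi/\varphi')_+\,dt$ |

The last row has a sharp threshold. The function $t-\varphi/\varphi'$ is nondecreasing, so the limit is positive exactly when $\sum_jjp_j>1$.

In the first row, the intervals of Theorem 2 converge, after a common shift, to intervals with left endpoint $(k-1)\log X$, where $X$ is uniform on $[0,1]$. The fraction of nodes that descend from a given node is asymptotically $0$ with probability $1/k$, and otherwise uniform on $[0,1]$.

### 5.2 The uniform prior and the order prior

Fix an indegree bound $k\ge2$. Constants may now depend on $k$. The *order prior* draws a uniform order and then lets each node choose its parents independently among its predecessors, with weights $w$. The following estimates are essentially known [Janson, 2023, Tsukiji and Xhafa, 1996], and we include them for comparison.

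**Proposition 7** *Under the order prior, $P(u\leadsto v)=O(n^{-1/k})$. The longest path has length $O(\log n)$ with probability tending to $1$.*

*Proof:* A given edge into position $j$ has probability at most $k/(j-1)$. So the expected number of paths from position $i$ to position $j$ is at most
$$\frac{k}{j-1}\prod_{i<l<j}\Big(1+\frac k{l-1}\Big)=O(n^{k-1}/i^k).$$
Averaging the minimum of this bound and $1$ over all pairs gives the first claim. The expected number of paths with $\ell$ edges is at most $n(k+k\log n)^\ell/\ell!$, which gives the second. □

Now consider the uniform prior, with $w_j=1$ for $j\le k$. Let $J_m=S_m-m-1$ and $J=\sum_{m<n}J_m$. Group the nodes into *layers* by the length of the longest path ending at them. The number $D$ of layers is the number of nodes on a longest path.

**Proposition 8** *With probability at least $1-2\exp(-n^{1/3})$, we have $D=\Theta(n^{2/3})$ and $J=\Theta(n^{4/3})$.*

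*Proof:* Put $\lambda_i=\log(d_{i+1}/d_i)$. Then $\lambda_0=0$, and $\lambda_i=\Theta(1/i)$ for $i\ge1$. Let $Q'$ be the distribution of the walk $J_m=\sum_{i\le m}(\xi_i-1)$, where the $\xi_i$ are independent Poisson variables with mean $1$. By Proposition 1, the distribution of $(J_m)$ under $P$ has density
$$\kappa^{-1}\,\mathbf 1(J_0,\dots,J_{n-1}\ge0,\ J_n=-1)\,\exp\Big(-\sum_{i\le n-2}\lambda_iJ_i\Big) \tag{13}$$
with respect to $Q'$, where $\kappa$ is the normalizing constant.

We first show that $\kappa\ge\exp(-O(n^{1/3}))$. Require $J_0=\ell_0$, a large constant, and divide the later steps into blocks of lengths $\ell^2$ for $\ell=\ell_0,\ell_0+1,\dots$. By Donsker's theorem, a walk that starts block $\ell$ in $[\ell,2\ell]$ stays in $[0,3\ell]$ and ends in $[\ell+1,2\ell]$ with probability bounded away from $0$. Such a block adds $O(1)$ to $\sum\lambda_iJ_i$, and there are $O(n^{1/3})$ blocks.

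Stop this construction $Cn^{1/3}$ steps before the end, with $C$ large. Prescribe the remaining $\xi_i\in\{0,1\}$ so that the walk descends to $0$, stays there, and reaches $-1$ at step $n$. Each prescribed value has probability $1/e$, and together these steps add $o(1)$ to the sum. This proves the bound on $\kappa$.

By (13), $E\exp(\sum\lambda_iJ_i)\le1/\kappa$. Markov's inequality gives $\sum\lambda_iJ_i=O(n^{1/3})$ except with probability $\exp(-n^{1/3})$. Since $J_0\le J_1+1$, this implies $J=O(n^{4/3})$.

The queue rule removes the layers in turn, and each layer is released during the removal of the previous one. Under $Q'$ the layer sizes therefore form a critical Poisson branching process. Let $\ell=\lceil n^{1/3}\rceil$, and call a generation *thin* if its size lies in $[1,\ell]$. By Kolmogorov's estimate, the line of one individual survives $\ell$ generations with probability $O(1/\ell)$. So a thin generation dies out within $\ell$ generations with probability at least a constant $\theta>0$.

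By the Markov property, more than $j\ell$ thin generations occur with $Q'$-probability at most $(1-\theta)^j$. The density (13) is at most $1/\kappa$. Taking $j$ to be a large multiple of $n^{1/3}$ makes the $P$-probability at most $\exp(-n^{1/3})$. At most $n/\ell$ layers are not thin, so outside this event $D=O(n^{2/3})$.

Finally, the removal of a layer of size $z$ contributes at least $z(z-1)/2$ to $J$. The Cauchy–Schwarz inequality gives $2J\ge n^2/D-n$. Each of the two upper bounds now implies the other lower bound. □

This also gives the exact order of the error in the first row of Table 1. With $A(-1)=0$, the sum $\sum_{i\le m}(id_i+A(i-1))$ telescopes to $mA(m)$. Hence (10) yields the identity
$$E M_v=E\big[r_v+A(r_v-1)/d_{r_v}\big].$$
Here $A(i-1)/d_i=i/k+O(1)$ and $\sum_vr_v=\binom n2-J$. Substituting in (2),
$$P(u\leadsto v)=\frac{k-1}{2k}+\frac{k+1}{k}\cdot\frac{EJ}{n(n-1)}+O(1/n).$$
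Since $0\le J\le n^2$, Proposition 8 gives $EJ=\Theta(n^{4/3})$. We have proved the following.

**Theorem 3** *Under the uniform prior on DAGs with indegree at most $k$, for fixed $k\ge2$,*
$$P(u\leadsto v)=\frac{k-1}{2k}+\Theta(n^{-2/3}),$$
*and the longest path has length $\Theta(n^{2/3})$ with probability tending to $1$.*

## 6 Conclusion

We have determined the asymptotic distribution of ancestor relations under every symmetric modular prior. With bounded indegree, the uniform prior and the order prior both give a single edge probability $\Theta(1/n)$. Yet the first joins two given variables by a causal path with probability tending to $1-1/k$, and the second with probability tending to $0$.

Theorem 1 supplies a baseline against which posterior path probabilities can be read, and Table 1 shows how to choose weights that express a desired baseline. The results are asymptotic, and we do not claim that the limits are accurate at $n\approx20$. We have not determined the constants in Theorem 3, or how much data is needed to overcome the difference between the priors.

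## Appendix: Proof of Proposition 5

Let $\mathcal E$ be the event of Proposition 3. On $\mathcal E$, (5) gives
$$S_m\le\max(m,s)+1+\tau. \tag{14}$$
The set $\{z:r_z\le M_u\}$ occupies the first $S_{M_u}$ positions of $\pi$. Since $N(s)=0$, Theorem 1 gives $M_u\ge s-2h$ with probability $1-o(1)$. By (14), $E[S_{M_u}-M_u]=o(n)$.

Let $\Delta$ count the nondescendants of $u$ in positions after $M_u$. The set $U_u$ differs from the first $M_u$ nodes in exactly $2\Delta$ elements. It therefore suffices to prove that $E\Delta=o(n)$.

Fix $\eta\in(0,1)$ and put $\ell=\lceil\eta n\rceil$. Let $m_\eta$ be the least $m$ with $N(m)\ge\eta$, so that $s<m_\eta\le n$. Let $L$ be the least $m\ge m_\eta$ such that $\pi_1,\dots,\pi_m$ include $\ell$ descendants of $u$. Set $L=n$ if there is no such $m$.

By Theorem 1, $M_u\ge m_\eta-2h-1$ except with probability $\eta+o(1)$. The first $m$ nodes always include at least $m-M_u-1$ descendants. Outside the exceptional event we therefore have
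$$L\le M_u+\ell+2h+1. \tag{15}$$

Condition on a vector $r$ in $\mathcal E$, and reveal the parent sets in the order $\pi$ up to the stopping time $L$. By Proposition 1, the remaining parent sets are still independent. Suppose $L<n$, and fix a set $B$ of $\ell$ descendants among the first $L$ nodes.

Consider a node with release time $j>L$. Its parent sets in (9) that avoid $B$ have total weight $d_{j-\ell}$. By the convexity of $d_1,d_2,\dots$, it has a parent in $B$ with probability
$$1-\frac{d_{j-\ell}}{d_j}\ge\frac{\ell}{j-1}\Big(1-\frac{d_1}{d_j}\Big).$$
Since $j>m_\eta$,
$$\eta\le N(j)=\frac1n\sum_{i\le j}\Big(1-\frac{d_i}{d_j}\Big)\le\frac1n+1-\frac{d_1}{d_j}.$$
So for large $n$ the node has a parent in $B$ with probability at least $\eta^2/2$.

A node $z$ at position $i$ satisfies $i\le S_{r_z}$. If $i>s+1+\tau$, then (14) shows that its last parent is at position $r_z\ge i-1-\tau$. Start from any node $z$ beyond position $L+\eta n$ and repeatedly pass to the last parent. The first $K=\lfloor\eta n/(1+\tau)\rfloor$ nodes of this chain all have release times greater than $L$, and the chain is determined by $r$.

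If any of these nodes has a parent in $B$, then $u\leadsto z$. Hence $z$ is a nondescendant with probability at most $(1-\eta^2/2)^K=o(1)$. The expected number of nondescendants after position $L$ is thus at most $\eta n+o(n)$.

Together with (15) and its exceptional event, this gives $E\Delta\le3\eta n+o(n)$. Since $\eta$ was arbitrary, the proposition follows. □
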